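# The Exact Cost of Adaptation in Sequential Regression with Assigned Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate heteroscedastic regression must be estimated with mean integrated squared error (MISE) at most $\varepsilon$ over a class $\mathcal G$, and sampling should end as early as possible when the regression lies in a subclass $\mathcal A$. We find the minimax mean stopping time, including its constant, for a family of ellipsoids that contains anisotropic Sobolev, Gevrey and analytic classes. An oracle who knows $\mathcal A$ can be matched exactly when the effective dimension of $\mathcal G$ is negligible relative to the squared effective dimension of $\mathcal A$. Otherwise the constant is the value of a Gaussian optimal stopping problem, and every two-stage procedure loses an unbounded factor. In one boundary case the lower bound needs an extra separation condition. Efromovich's theorem for analytic regression follows as a special case, under weaker assumptions and without asymptotic slack in the risk.

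**Keywords:** Adaptation; Assigned risk; Minimax; Optimal stopping; Pinsker constant; Two-stage procedure.

**Subject Classifications:** 62G08; 62L12; 62L15.

## 1 Introduction

With a fixed sample size, unknown smoothness usually costs nothing under integrated squared loss. Sampling until an assigned accuracy is reached, known as the Wald problem, is harder, because the data must also show that the accuracy has been reached.

Two earlier results describe when this can be done for free. For Sobolev classes, Efromovich (1995) found the sharp mean stopping time under known smoothness $\alpha$. He showed that it remains attainable for unknown $\alpha$ exactly when $\alpha$ is confined to a range $(\alpha_0,2\alpha_0]$. Efromovich (2022, Theorem 3) treated multivariate analytic regression. Assuming differentiable nuisance functions and four error moments, he constructed a two-stage estimator, in the spirit of Stein (1945), with MISE at most $\varepsilon(1+o(1))$ and the oracle's mean stopping time. We are not aware of a sharp constant for any case in which the oracle cannot be matched. This paper gives one formula that covers both the free and the costly cases.

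Independent copies of $(X,Y)$ are observed, where
$$Y=m(X)+e,\qquad \mathbb E(e\mid X)=0, \tag{1.1}$$
and $X$ has a known density $f$ on $[0,1]^k$. Put $\sigma^2(x)=\mathbb E(e^2\mid X=x)$ and $v=\sigma^2/f$. Let $\varphi_i$, $i\in\{0,1,\dots\}^k$, be the tensor-product cosine basis, and let $\theta_i=\int m\varphi_i$. For positive weights $a_i$ set
$$\mathcal A=\Big\{m:\sum_i a_i\theta_i^2\le1\Big\},\qquad \Lambda_{\mathcal A}(y)=\{i:a_i\le y\},\qquad D_{\mathcal A}=|\Lambda_{\mathcal A}(1/\varepsilon)|.$$
We call $D_{\mathcal A}$ the effective dimension. The class $\mathcal A$ is *regular with index* $\beta\in[0,1)$ if:

- $a_i$ is nondecreasing in each coordinate;
- $|\Lambda_{\mathcal A}(y)|$ is finite and regularly varying at infinity with index $\beta$;
- the fraction of points of $\Lambda_{\mathcal A}(y)$ having a zero coordinate vanishes as $y\to\infty$.

Weights proportional to $1+\sum_r(1+\pi i_r)^{2\alpha_r}$ give anisotropic Sobolev classes, which are regular with $\beta=1/(2\alpha)$ when $\alpha=(\sum_r\alpha_r^{-1})^{-1}>1/2$. The weights
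$$a_i=Q^{-1}\Big[1+\sum_{r=1}^k(1+i_r)^{2b_r}\exp(c_ri_r^{s_r})\Big],\qquad c_r,s_r>0, \tag{1.2}$$
give Gevrey classes, with $\beta=0$ and $D_{\mathcal A}\sim\prod_r(c_r^{-1}\ln\varepsilon^{-1})^{1/s_r}$. The analytic classes of Efromovich (2022) have all $s_r=1$. If some $b_r<0$, the weights are within constant factors of monotone ones, and such factors do not change the asymptotics of $D_{\mathcal A}$.

Throughout, $\mathcal G$ is a regular class with weights $g_i$, index $\gamma$ and effective dimension $D=D_{\mathcal G}$. For $\mathcal A\subset\mathcal G$ our aim is to evaluate
$$N_\varepsilon(\mathcal A,\mathcal G)=\inf\Big\{\sup_{m\in\mathcal A}\mathbb ET:\ \sup_{m\in\mathcal G}\mathbb E\|\hat m_T-m\|_2^2\le\varepsilon\Big\},$$
where the infimum is over possibly randomized stopping times and estimators. Define
$$A=\kappa_\beta\|v\|_1D_{\mathcal A},\qquad S=\|v\|_2\sqrt{2D},\qquad \kappa_\beta=\frac{(1+1/\beta)^\beta}{1+2\beta},\quad\kappa_0=1. \tag{1.3}$$
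The main result, stated precisely in Corollary 2, is that for Gaussian errors
$$N_\varepsilon(\mathcal A,\mathcal G)\sim\varepsilon^{-1}S\,\psi(A/S), \tag{1.4}$$
with a function $\psi$ that depends only on $\gamma$. The estimators attaining (1.4) do not use $\mathcal A$, $\sigma$ or the error distribution, and their guarantees do not require normality.

Several ingredients are borrowed. The linear minimax calculation is due to Pinsker (1980). Blockwise shrinkage comes from Efromovich and Pinsker (1984), and weakly geometric blocks from Cavalier and Tsybakov (2001). Subtracting a pilot estimate and estimating bias by U-statistics follow Efromovich (2022). The scale $\sqrt D$ is familiar from signal detection (Ermakov, 1990) and confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006). Carpentier et al. (2015) double a sample until accuracy is certified. Our treatment of degenerate U-statistics follows the martingale method of Hall (1984).

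Section 2 defines $\psi$ and presents the lower bounds. Section 3 presents the estimators. Proofs occupy Section 4, and Section 5 lists open questions.

Limits are taken as $\varepsilon\to0$. Positive constants $C,c$ may change from line to line. We write $\langle x,x'\rangle_E=\sum_{i\in E}x_ix_i'$, $\|x\|_E^2=\langle x,x\rangle_E$, $v_i=\int v\varphi_i^2$ and $n_0=\lceil1/\varepsilon\rceil$. The symbol $\preceq$ denotes the order of symmetric matrices.

## 2 Asymptotic theory of oracle-estimators

Let $\nu_\beta$ be the measure on $[0,\infty)$ with $\nu_\beta[0,y]=y^\beta$ for $y>0$. In particular, $\nu_0$ is the unit mass at zero. The *cells of level* $j$ are $[0,2^{-j}]$ and $(l2^{-j},(l+1)2^{-j}]$, $l\ge1$. A *step function* is a finite linear combination of indicators of cells. Let $\mathcal H_\beta$ consist of the nonnegative step functions $h$ with $\int yh(y)\,d\nu_\beta<1$. Note that $\int h\,d\nu_\beta$ is unbounded over $\mathcal H_\beta$. For $s\in\mathcal H_\beta$ put
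$$r_s(x)=\int\frac{s}{1+\kappa_\beta xs}\,d\nu_\beta .$$

Let $Z_t(h)$ be a centered Gaussian process, continuous in $t\ge0$ and linear in the step function $h$, with
$$\mathbb EZ_t(h)Z_{t'}(h')=(t\wedge t')^2\int hh'\,d\nu_\gamma .$$
Set $L_t(h)=\exp\{Z_t(h)-\frac12t^2\int h^2d\nu_\gamma\}$. A *rule* is a finite stopping time of any filtration for which $Z$ is adapted and has increments independent of the past. A rule $\tau$ is *admissible* for a nonincreasing curve $r\ge0$ if
$$\mathbb E\Big[\Big(r(\tau)+\int h\,d\nu_\gamma\Big)L_\tau(h)\Big]\le1\quad\text{for all }h\in\mathcal H_\gamma. \tag{2.1}$$
Let $V(r)$ be the infimum of $\mathbb E\tau$ over admissible rules. For $s\in\mathcal H_{\gamma/2}$ write $r_{\mu,s}(t)=r_s(t/\mu)$, with $r_{0,s}=0$, and define
$$\psi(\mu)=\sup_{s\in\mathcal H_{\gamma/2}}V(r_{\mu,s}),\qquad \Psi(A,S)=S\psi(A/S),\qquad\Psi(A,0)=A. \tag{2.2}$$

Here time $t$ corresponds to $tS/\varepsilon$ observations, and $\varepsilon r(t)$ is the risk at low frequencies. The profile $h$ describes a high-frequency component with squared norm $\varepsilon\int h\,d\nu_\gamma$. On this time scale that component can be detected but not estimated, so it is lost entirely if sampling stops. When $\gamma=0$, the profile is a single number and $Z$ reduces to one Brownian motion run at time $t^2$.

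**Proposition 1.** *The function $\psi$ is finite, continuous and nondecreasing on $[0,\infty)$, and $\psi(\mu)>\mu$ for every $\mu\ge0$. The ratio $\psi(\mu)/\mu$ is nonincreasing and tends to $1$ as $\mu\to\infty$. Hence $\Psi$ is continuous on $[0,\infty)^2$ and nondecreasing in each argument.*

A procedure is *two-stage* if $T$ is determined by an initial sample of nonrandom size not exceeding $T$, possibly with randomization. The following bounds apply to an oracle who knows $\mathcal A$, $\mathcal G$, $f$, $\sigma$ and the error law.

**Theorem 1 (Lower bounds).** *Let $f$ and $\sigma$ be continuous and positive, and let $e$ be conditionally Gaussian. Consider procedures whose MISE over $\mathcal G$ is at most $\varepsilon(1+o(1))$.*

*(i) Let $\mathcal A\subset\mathcal G$ be regular. If $\beta=\gamma/2>0$, assume also that $g_i/a_i\to0$ as $|i|\to\infty$. Then*
$$\varepsilon\sup_{m\in\mathcal A}\mathbb ET\ge(1+o(1))\,\Psi(A,S).$$

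*(ii) If the procedures are two-stage, then $\varepsilon\,\mathbb ET/\sqrt D\to\infty$ at $m=0$.*

The nuisance functions enter through two functionals. Estimation is governed by $\|v\|_1$, and ruling out a high-frequency component is governed by $\|v\|_2$.

## 3 Sequential estimation with assigned MISE

**Assumption 1.** *For some $w\ge1$, the design and errors belong to the class $\mathcal N(w)$ defined by $f\ge1/w$ and $\mathbb E(|e|^p\mid X)\le w$, where $p=2+1/w$.*

No smoothness of $f$ or $\sigma$ is required, and the error law may depend on $X$. The classes $\mathcal N(w)$ increase with $w$, and $v\le w^2$ on $\mathcal N(w)$.

Fix $w$ and $\eta\in(0,1/10]$, and put $\delta=\eta^2$ and $y_0=\lceil1/\delta\rceil$. Divide $\{0,1,\dots\}$ into consecutive intervals of lengths $\lceil e^{\sqrt j}\rceil$, $j\ge0$. Products of $k$ such intervals are *blocks*. *Block weights* are finitely supported vectors $u$ with entries in $[0,1]$ that are constant on blocks. The *window* $\mathcal W$ is the union of the blocks meeting $\Lambda_{\mathcal G}(2y_0/\varepsilon)$. Every $m\in\mathcal G$ satisfies
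$$\sum_{i\notin\mathcal W}\theta_i^2\le\delta\varepsilon,\qquad\|m\|_\infty\le M_0:=\Big(2^k\sum_i g_i^{-1}\Big)^{1/2}<\infty .$$

**Preliminary sample.** From $n_0$ observations, estimate each $\theta_i$, $i\in\mathcal W$, by the average of $Y\varphi_i(X)/f(X)$. Clip the resulting series to $[-M_0,M_0]$ and call it $\tilde m$. Every later observation is converted into a score vector
$$\zeta_i=\int\tilde m\varphi_i+\frac{(Y-\tilde m(X))\varphi_i(X)}{f(X)},\qquad i\in\mathcal W.$$
From $4n_0$ further scores form vectors $\chi_l,\chi_l'$, $l\le n_0$, each the difference of a separate pair of scores divided by $\sqrt2$. For blocks $B\subset\mathcal W$ put
$$d_B=\eta+\min\Big\{w^2+4wM_0^2,\ \frac1{n_0|B|}\sum_l\|\chi_l\|_B^2\Big\},\qquad d(u)=\sum_{B\subset\mathcal W}|B|d_Bu_B^2 .$$

Given $n$ new scores, define
$$\hat F_E=\frac1{n(n-1)}\sum_{l\ne l'}\langle\zeta_l,\zeta_{l'}\rangle_E,\qquad \hat b_E(u)=\Big(\sum_{B\subset E}(1-u_B)^2\hat F_B\Big)_+ ,$$
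where in the second formula $E$ is a union of blocks. These statistics estimate $F_E=\|\theta\|_E^2$ and $b_E(u)=\sum_{i\in E}(1-u_i)^2\theta_i^2$. The *$u$-estimate* from a sample is $\sum_{i\in\mathcal W}u_i\bar\zeta_i\varphi_i$, with $\bar\zeta$ the mean score. Any choice left open below is made measurably.

**Procedure $\Pi(x)$, for $x\in[\eta,1]$.** After the preliminary sample, inspect a growing sample at sizes $n=2^j\lceil K_0\sqrt D/\varepsilon\rceil$, $j\ge0$, where $K_0$ is a large constant. At each inspection, look for the least integer $N\le n/\eta$ such that some block weights on $\mathcal W$ satisfy
$$\hat b_{\mathcal W}(u)+d(u)/N\le x\varepsilon. \tag{3.1}$$
At the first success, take $N$ fresh observations and return their $u$-estimate. The *two-stage version* makes a single inspection at $n=\lceil D^{2/3}/\varepsilon\rceil$ and drops the restriction $N\le n/\eta$.

Letting $w\to\infty$ and $\eta\to0$ slowly gives the next result.

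**Theorem 2 (Adaptive estimator).** *Let $\ell_\varepsilon\to\infty$ arbitrarily slowly. There is a procedure, depending only on $\mathcal G,f,\varepsilon$ and $\ell_\varepsilon$, with the following properties for every $w$, uniformly over $\mathcal N(w)$. For all sufficiently small $\varepsilon$, its MISE is at most $\varepsilon$ over the dilated class $w\mathcal G$. For every regular $\mathcal A\subset w\mathcal G$,*
$$\varepsilon\sup_{m\in\mathcal A}\mathbb ET\le A+o(D_{\mathcal A})+\ell_\varepsilon\sqrt D. \tag{3.2}$$
*A two-stage procedure has the same properties with $D^{3/4}$ in place of $\ell_\varepsilon\sqrt D$.*

**Corollary 1 (Analytic regression).** *A single two-stage estimator satisfies, for every analytic class (1.2) and every $w$, uniformly over that class and over $\mathcal N(w)$,*
$$\mathbb E\|\hat m_T-m\|_2^2\le\varepsilon\ \text{ for small }\varepsilon,\qquad \mathbb ET\le(\|v\|_1+o(1))\frac{\ln^k(1/\varepsilon)}{\varepsilon\prod_rc_r}.$$

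The nuisance classes of Efromovich (2022) lie in some $\mathcal N(w)$, so Corollary 1 contains the guarantees of his Theorem 3.

When $D_{\mathcal A}=O(\sqrt D)$, the last term of (3.2) matters and a finer procedure is needed. It imitates a nearly optimal rule for (2.1). Its ingredients, chosen in Section 4 independently of $\varepsilon$, are:

- a finite set $\mathcal M$ of curves, a grid $\mathcal T=\{\eta,2\eta,\dots,H\}$, and a constant $M$;
- a finite partition of $[0,y_0]$ into intervals $J$;
- for each $r\in\mathcal M$, continuous functions $\pi_t^r\ge0$ of a path observed on $\mathcal T\cap[0,t]$, with $\sum_{t\in\mathcal T}\pi_t^r\le1$.

The *core* $\mathcal C$ is the union of the blocks $B\subset\mathcal W$ with $|B|\le D^{3/4}$. Put $E_J=\{i\notin\mathcal C:\varepsilon g_i/(1+\eta)\in J\}$. To *fall back* means to run $\Pi(\eta)$ on entirely fresh data.

**Step 1 (Scale).** From the preliminary sample compute
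$$\hat\Xi_{JJ'}=\frac1{n_0}\sum_l\langle\chi_l,\chi_l'\rangle_{E_J}\langle\chi_l,\chi_l'\rangle_{E_{J'}},\qquad \hat S^2=\eta^2D+\min\{x\ge0:2\hat\Xi\preceq x\operatorname{diag}(\nu_\gamma(J))\}.$$
Fall back if $\hat S>3w^2\sqrt D$. Otherwise put $n(t)=\lceil t\hat S/\varepsilon\rceil$.

**Step 2 (Screening).** Take $\lceil\eta\sqrt D/\varepsilon\rceil$ new observations. Call $r\in\mathcal M$ *certified* if, for each $t\in\mathcal T$, there are block weights $u_t$ on $\mathcal C$ with
$$\hat b_{\mathcal C}(u_t)+d(u_t)/n(t)\le(r(t)+3\eta)\varepsilon. \tag{3.3}$$
Fall back if no curve is certified or if $\hat F_{\mathcal W\setminus\mathcal C}>M\varepsilon/2$. Otherwise keep a certified $r$ with the smallest $V(r)$, together with its weights.

**Step 3 (Monitoring).** Start a new sample. At its sizes $n(t)$, $t\in\mathcal T$, compute
$$Q_t(J)=t^2\hat F_{E_J}/\varepsilon+W_J(t^2),$$
where $W$ is an auxiliary Brownian motion with covariance matrix $\operatorname{diag}(\nu_\gamma(J))-2\hat\Xi/\hat S^2$. Stop at the first $t$ at which $\sum_{t'\le t}\pi_{t'}^r(Q)$ exceeds an independent uniform variable on $[0,1]$, and return the $u_t$-estimate from this sample. Fall back if there is no such $t$.

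**Theorem 3 (Sharp estimator when adaptation is costly).** *Fix $w$, $K$ and $\eta_0>0$. Steps 1–3 can be tuned, using only $\mathcal G,f,\varepsilon,w,K,\eta_0$, so that the following hold uniformly over $\mathcal N(w)$. The MISE over $\mathcal G$ is at most $\varepsilon$ for all sufficiently small $\varepsilon$. For every regular $\mathcal A\subset\mathcal G$,*
$$\varepsilon\sup_{m\in\mathcal A}\mathbb ET\le\Psi(A,S)+\eta_0\sqrt D$$
*for all sufficiently small $\varepsilon$ at which $D_{\mathcal A}\le K\sqrt D$.*

**Corollary 2 (Exact cost of adaptation).** *Under the assumptions of Theorem 1(i),*
$$N_\varepsilon(\mathcal A,\mathcal G)\sim\Psi(A,S)/\varepsilon,\qquad N_\varepsilon(\mathcal A,\mathcal A)\sim A/\varepsilon .$$
*The ratio of these quantities tends to $1$ if and only if $D_{\mathcal G}=o(D_{\mathcal A}^2)$. If $D_{\mathcal A}^2=O(D_{\mathcal G})$, restricting to two-stage procedures multiplies the minimax mean stopping time by a factor tending to infinity.*

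For example, let $\mathcal A$ be analytic and let $\mathcal G\supset\mathcal A$ have weights proportional to $\sum_r\exp(i_r^s)$, with $0<s<1$.

- If $s>1/2$, the oracle is matched.
- If $s=1/2$, the loss is the finite factor $\psi(\mu)/\mu>1$, where $\mu=\|v\|_1/(\sqrt2\|v\|_2\prod_rc_r)$.
- If $s<1/2$, the minimax time is asymptotic to $\sqrt2\,\psi(0)\|v\|_2\,\varepsilon^{-1}(\ln\varepsilon^{-1})^{k/(2s)}$.

Thus adaptation can fail even among infinitely differentiable functions. For Sobolev classes $\mathcal A\subset\mathcal G$ with effective smoothness $\alpha$ and $\alpha_0$, the criterion reads $\alpha<2\alpha_0$, in agreement with Efromovich (1995). For $\alpha>2\alpha_0$ the minimax time is asymptotic to $\psi(0)S/\varepsilon$, which has order $\varepsilon^{-1-1/(4\alpha_0)}$.

## 4 Proofs

We use Anderson's inequality and the functional central limit theorem for martingales. We also use the von Bahr–Esseen inequality: $\mathbb E|\sum x_l|^a\le2\sum\mathbb E|x_l|^a$ for independent centered variables and $1\le a\le2$. Finally, we need the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their sum has identity mean, then the norm of the sum exceeds $1+\delta$ with probability at most $de^{-\delta^2/(3b)}$, for $0<\delta\le1$.

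We first record Pinsker's calculation. For $\omega_z(y)=(1-\sqrt{y/z})_+$ we have $(1-\omega_z)^2\le y/z$ and $\int\omega_z^2d\nu_\beta=z^\beta/[(1+\beta)(1+2\beta)]$. Moreover,
$$\sup_{s\in\mathcal H_\beta}r_s(x)=\inf_{z>0}\Big\{\frac1z+\frac1{\kappa_\beta x}\int\omega_z^2\,d\nu_\beta\Big\}=x^{-1/(1+\beta)}. \tag{4.1}$$
Indeed, the integrand of $r_s(x)$ equals $\min_\omega\{(1-\omega)^2s+\omega^2/(\kappa_\beta x)\}$, so the supremum does not exceed the infimum. For $\beta>0$, take $z=(1+1/\beta)x^{1/(1+\beta)}$ and $s_*=(\kappa_\beta x)^{-1}(\sqrt{z/y}-1)_+$. Integration gives $\int ys_*\,d\nu_\beta=1$ and shows that $r_{s_*}(x)$ and the expression in braces both equal $x^{-1/(1+\beta)}$. Now approximate $s_*$ from below by step functions. For $\beta=0$, let $z$ and $s(0)$ tend to infinity.

### Proof of Proposition 1

Put $a=2/(2+\gamma)$. By (4.1), $r_{\mu,s}(t)\le(\mu/t)^a$. The curves increase with $\mu$, so $\psi$ is nondecreasing.

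*Upper bound.* Fix a small $\delta>0$ and an integer $y\ge1/\delta$. Stop at the first $t\in\{t_0,2t_0,4t_0,\dots\}$ with $t^{-2}Z_t(1_{[0,y]})\le\delta$. Under the law with density process $L(h)$, this statistic is normal with mean $\int_{[0,y]}h\,d\nu_\gamma$ and variance $y^\gamma/t^2$. Also, $h$ has mass at most $\delta$ beyond $y$. On stopping, $\int h\,d\nu_\gamma$ is therefore at most $2\delta$ plus the sum of the absolute errors of these statistics. Hence the left side of (2.1) is at most $(\mu/t_0)^a+2\delta+C_\delta/t_0$. Chebyshev's inequality gives $\mathbb E\tau\le t_0+C_\delta/t_0$. Consequently,
$$\psi(\mu)\le(1-3\delta)^{-1/a}\mu+C_\delta. \tag{4.2}$$
For $\mu$ in a bounded set, the same construction gives a rule $\tau_*$ with finite mean for which the left side of (2.1) is at most $1/2$.

*Continuity.* If $\mu<\mu'$, then $r_{\mu,s}\ge(\mu/\mu')r_{\mu',s}$. Thus $r_{\mu',s}-r_{\mu,s}\le b:=((\mu'-\mu)/\delta)^a$ on $[\delta,\infty)$. Let $b\le1/2$ and let $\tau$ be admissible for $r_{\mu,s}$. Use $\tau+\delta$ with probability $1-2b$, and $\tau_*$ otherwise. This rule is admissible for $r_{\mu',s}$ because $(1-2b)(1+b)+b\le1$. So $\psi(\mu')\le\psi(\mu)+\delta+2b\,\mathbb E\tau_*$.

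*Scaling.* For $\lambda\ge1$ and an independent copy $Z'$, define $\tilde Z_{\lambda t}=Z_t+\sqrt{\lambda^2-1}\,Z_t'$. This process has the law of $Z$. Its likelihood at time $\lambda t$ is $L_t(h)$ times an independent factor with mean one. If $\tau$ is admissible for $r_{\mu,s}$, then $\lambda\tau$ is admissible for $r_{\lambda\mu,s}$. Hence $\psi(\lambda\mu)\le\lambda\psi(\mu)$.

*Strict inequality.* Suppose $\psi(\mu)\le\mu$ with $\mu>0$. Take the increasing sequence $s_j$ used for (4.1) at $x=1$. Then $r_{s_j}\uparrow r_*$, where $r_*$ is decreasing and strictly convex, with $r_*(1)=1$. Choose $\tau_j$ admissible for $r_{\mu,s_j}$ with $\mathbb E\tau_j\le\mu+1/j$. Any weak limit $\tau$ satisfies $\mathbb E\tau\le\mu$ and, by (2.1) with $h=0$, $\mathbb Er_*(\tau/\mu)\le1$. Jensen's inequality forces $\tau\equiv\mu$. Fatou's lemma in (2.1) now gives $1+\int h\,d\nu_\gamma\le1$ for all $h$, which is false.

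If $\psi(0)=0$, admissible rules tending to zero similarly give $\int h\,d\nu_\gamma\le1$ for all $h$, which is also false. Together with (4.2), this completes the proof. ∎

**Lemma 1.** *Let $\mathcal A$ be regular, fix $y>0$, and put $\Lambda=\Lambda_{\mathcal A}(y/\varepsilon)$.*

*(i) Only $o(D_{\mathcal A})$ lattice points lie within a fixed distance of both $\Lambda$ and $\mathbb Z^k\setminus\Lambda$.*

*(ii) The blocks meeting both $\Lambda$ and its complement have total size $o(D_{\mathcal A})$.*

*(iii) Uniformly over $E\subset\Lambda$, we have $\|\sum_{i\in E}(\varphi_i^2-1)\|_2=o(D_{\mathcal A})$.*

**Proof.** Let $F=o(D_{\mathcal A})$ be the number of points of $\Lambda$ with a zero coordinate. A line parallel to an axis meets $\Lambda$, if at all, in an interval starting at such a point. So $\Lambda$ has at most $2kF$ boundary edges, which gives (i).

Let $\Lambda^+$ and $\Lambda^-$ be the unions of the blocks meeting $\Lambda$ and contained in $\Lambda$, respectively. Suppose a block meets $\Lambda$ and all its $k$ interval numbers are at least $j\ge1$. Lowering each number by one gives a block inside $\Lambda$, and the ratio of the two sizes tends to one as $j\to\infty$. For a large integer $C_j$, the map $i\mapsto\lfloor i/C_j\rfloor$ sends all remaining blocks of $\Lambda^+$ to points of $\Lambda$ with a zero coordinate. Therefore $|\Lambda^+|\le(1+o_j(1))|\Lambda^-|+C_j^kF$, which gives (ii).

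Finally,
$$\int(\varphi_i^2-1)(\varphi_{i'}^2-1)=\prod_r\big(1+\tfrac12\mathbf 1\{i_r=i_r'>0\}\big)-1 .$$
Every coordinate slice of $\Lambda$ has at most $F$ points. The squared norm in (iii) is thus at most $k(3/2)^k|\Lambda|F$. ∎

### Proof of Theorem 1

*1. Reduction to white noise.* Fix a small $\delta>0$. Choose a cosine polynomial $I$, of degree at most $\ell\ge1$ in each variable, with $(1+\delta)/v\le I\le(1+2\delta)/v$. Put $d_1=\|1/I\|_1$ and $d_2=\|1/I\|_2$, and define $A',S'$ by (1.3) with $1/I$ in place of $v$. By monotonicity and homogeneity of $\Psi$, it suffices to prove (i) with $\Psi(A',S')$.

Restrict $\theta$ to $\Lambda_{\mathcal G}(\varepsilon^{-1}\ln\varepsilon^{-1})$, a set with at most $n_0^{1-c}$ points. On this set let $\Gamma=(\int I\varphi_i\varphi_{i'})$. Divide the first $n_0^2$ observations into batches of size $n_0$. A batch with design matrix $\Phi$ has information matrix $\Phi^\top\operatorname{diag}(\sigma^{-2}(X_l))\Phi$, whose mean is $n_0(\int\varphi_i\varphi_{i'}/v)$. By the matrix Chernoff bound, with probability tending to one all these matrices are $\preceq n_0\Gamma$. Condition on this event. It does not involve $\theta$, and conditioning increases the risk and the mean time by a factor of at most $1+o(1)$.

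The responses of a batch can now be generated from a $N(\theta,(n_0\Gamma)^{-1})$ vector. Multiply the vector by $\Phi$ and add independent Gaussian noise with covariance $\operatorname{diag}(\sigma^2(X_l))-\Phi(n_0\Gamma)^{-1}\Phi^\top\succeq0$. We may therefore run the procedure while observing
$$n\theta+\Gamma^{-1/2}W(n),\qquad n\ge0,$$
where $W$ is a standard Brownian motion, together with auxiliary randomness independent of $\theta$. Round $T$ up to the end of its batch and truncate it at $n_0^2$. The result $T'$ is a stopping time in this experiment, and the estimate is available at time $T'$ whenever $T'<n_0^2$.

Pass to a subsequence along which $A'/S'\to\mu\in[0,\infty]$. Use the time unit $n_*=S'/\varepsilon$ if $\mu<\infty$, and $n_*=A'/\varepsilon$ otherwise. In both cases $n_0\ll n_*\ll n_0^2$. We may assume that $\sup_{\mathcal A}\mathbb ET/n_*\to c_*<\infty$. Put $\tau_\varepsilon=T'/n_*$.

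*2. Coordinates.* We use *low* coordinates when $\mu>0$ and *high* coordinates when $\mu<\infty$. If both are used, then $D_{\mathcal A}\asymp\sqrt D$ and $\beta=\gamma/2$.

Fix $j$ and consider the cells $J\subset[0,j]$ of level $j$. The low sets are $\{i:\varepsilon a_i\in J\}$, for $\nu_\beta(J)>0$. The high sets are $\{i:\varepsilon g_i\in J\}$, for $\nu_\gamma(J)>0$, with $\Lambda_{\mathcal A}(j/\varepsilon)$ removed if both kinds are used. From each set, delete the points within sup-distance $\ell$ of its complement in $\mathbb Z^k$. By Lemma 1(i), the remaining sets have sizes asymptotic to $\nu_\beta(J)D_{\mathcal A}$ and $\nu_\gamma(J)D$. Since $\Gamma_{ii'}=0$ for $|i-i'|_\infty>\ell$, the restriction of $\Gamma$ to their union is block diagonal.

Let $E$ be one of these sets and $a$ a positive integer. For all but $o(|E|)$ indices $i\in E$, the $a\ell$-neighborhood of $i$ in $\mathbb Z^k$ lies in $E$. For such indices $(\Gamma_E^a)_{ii}=\int I^a\varphi_i^2=\int I^a$. The spectrum of $\Gamma_E$ lies in $[\min I,\max I]$. Polynomial approximation, as in Szegő's theorem, gives
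$$|E|^{-1}\operatorname{tr}\Gamma_E^{-1}\to d_1,\qquad |E|^{-1}\operatorname{tr}\Gamma_E^{-2}\to d_2^2.$$

Now let $j=j(\varepsilon)\le\ln\varepsilon^{-1}$ tend to infinity so slowly that all these relations hold uniformly over the cells. Diagonalize each $\Gamma_E$. Denote the eigenvalues by $1/\lambda_l$, the coordinates of $\theta$ by $\vartheta_l$, and the right endpoint of the corresponding cell by $y_l$. Set all other coefficients to zero. The likelihood is then that of independent observations $n\vartheta_l+\sqrt{\lambda_l}\,W_l(n)$.

*3. Priors.* Fix $s\in\mathcal H_\beta$ and $h\in\mathcal H_\gamma$, taking $h=0$ if $\mu=\infty$. Under $\mathbb P_h$, let the $\vartheta_l$ be independent centered normal variables with variances
$$\frac{\varepsilon s(y_l)\lambda_l}{d_1D_{\mathcal A}}\quad\text{(low)},\qquad\frac{\varepsilon h(y_l)\lambda_l^2}{d_2^2D}\quad\text{(high)}.$$
By the law of large numbers, the low part has $\sum a_i\theta_i^2\le\int ys\,d\nu_\beta+o_P(1)$, and the high part has $\sum g_i\theta_i^2\le\int yh\,d\nu_\gamma+o_P(1)$.

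If both parts are present, the low part contributes $o_P(1)$ to $\sum g_i\theta_i^2$. For $\gamma=0$ this follows from $g_i\le a_i$ and $\int ys\,d\nu_0=0$. For $\gamma>0$ it follows from $g_i/a_i\to0$ and $\|\theta\|^2=O_P(\varepsilon)$. Thus $\mathbb P_h(m\in\mathcal G)\to1$ and $\mathbb P_0(m\in\mathcal A)\to1$. For fixed $H$ and $M$ we obtain
$$\mathbb E_0(\tau_\varepsilon\wedge H)\le c_*+o(1),\qquad \mathbb E_h\big[(\varepsilon^{-1}\|\hat m-m\|_2^2)\wedge M;\ \tau_\varepsilon<H\big]\le1+o(1).$$

The posterior at $T'$ is a product of normal laws with the usual fixed-time variances. Uniformly on $\{\tau_\varepsilon<H\}$, each variance is $o(\varepsilon)$ and their sum is $\varepsilon(r(\tau_\varepsilon)+\int h\,d\nu_\gamma+o(1))$. Here $r=r_{\mu,s}$ if $\mu<\infty$, and $r=r_s$ otherwise. By Anderson's inequality the posterior mean minimizes the expected truncated loss, and its loss concentrates at this sum. Taking $M>r(0)+\int h\,d\nu_\gamma$ gives
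$$\mathbb E_h\Big[r(\tau_\varepsilon)+\int h\,d\nu_\gamma;\ \tau_\varepsilon<H\Big]\le1+o(1). \tag{4.3}$$

The variables $\tau_\varepsilon$ are tight under $\mathbb P_0$, and every weak limit $\tau$ has $\mathbb E\tau\le c_*$. If $\mu=\infty$, then (4.3) and Jensen's inequality give $r_s(c_*)\le1$ for every $s$. By (4.1), $c_*\ge1$, as required.

*4. The limit experiment.* Let $\mu<\infty$, and rescale the $W_l$ to standard Brownian motions in the time $t=n/n_*$. With sums over high coordinates, put
$$Z_t^\varepsilon(h)=\frac1{S'}\sum_lh(y_l)\lambda_l(W_l(t)^2-t).$$
Under $\mathbb P_0$ these are continuous martingales in the observation filtration. Their covariations $4S'^{-2}\sum_lh(y_l)h'(y_l)\lambda_l^2\int_0^tW_l^2$ converge in probability to $t^2\int hh'\,d\nu_\gamma$. Hence $Z^\varepsilon$ converges to $Z$, jointly for the countably many cell indicators.

With $x_l=2th(y_l)\lambda_l/S'=O(D^{-1/2})$, the log-likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ at time $t$ is
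$$\sum_l\Big\{\frac{x_lW_l(t)^2}{2t(1+x_l)}-\frac12\ln(1+x_l)\Big\}=Z_t^\varepsilon(h)-\frac{t^2}2\int h^2d\nu_\gamma+o_P(1).$$
The remainder is uniform for $t\le H$. Indeed, $\frac14\sum x_l^2\to\frac12t^2\int h^2d\nu_\gamma$. The random second-order term is $t$ times a martingale with variance $O(1/D)$, and the third-order terms total $O_P(D^{-1/2})$.

Take a joint weak limit $(Z,\tau)$ of $(Z^\varepsilon,\tau_\varepsilon)$. The conditional characteristic function of an increment of $Z^\varepsilon$, given the observed past, converges in probability to the Gaussian one. To see this, apply optional stopping to the complex exponential martingale, stopped when the quadratic variation exceeds its deterministic limit by one. Thus the increments of $Z$ after $t$ are independent of $(\tau\wedge t,(Z_{t'})_{t'\le t})$. By path continuity, $\tau$ is a rule for the right-continuous filtration generated by these variables.

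Change measure in (4.3), apply the portmanteau theorem to the resulting nonnegative lower semicontinuous functional, and let $H\to\infty$. This gives (2.1) for every $h$. Hence $c_*\ge V(r_{\mu,s})$ for every $s$, which proves (i).

For (ii), suppose that $\varepsilon\mathbb ET/\sqrt D$ is bounded at $m=0$ along a subsequence. Repeat the argument with high coordinates only. The first stage ends before some fixed rescaled time $t_0$, so $\tau_\varepsilon$ is known at time $t_0$. In the limit, the increments of $Z$ after $t_0$ are independent of $\tau$ and of the past. Therefore $\mathbb EL_\tau(h)=\mathbb EL_{\tau\wedge t_0}(h)=1$. Now (2.1) gives $\int h\,d\nu_\gamma\le1$ throughout $\mathcal H_\gamma$, a contradiction. ∎

### Bounds for the scores

From now on, constants may depend on $\mathcal G$ and the fixed tuning parameters, but not on $\mathcal A$. All bounds are uniform over $m\in\mathcal G$ and $\mathcal N(w)$. In statements involving $\mathcal A$, the speed of convergence may depend on $\mathcal A$.

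By Lemma 1, $|\mathcal W|\le CD=o(n_0)$, so $\mathbb E\|\tilde m-m\|_2^2\to0$. Since $\mathcal W\subset[0,|\mathcal W|)^k$, the window contains $q\le C\ln^{2k}D$ blocks.

Condition on $\tilde m$ and put $\tilde v=v+(m-\tilde m)^2/f\le w^2+4wM_0^2$. The vector $\xi=\zeta-\theta$, indexed by $\mathcal W$, is centered. Its covariance $\Sigma$ equals $(\int\tilde v\varphi_i\varphi_{i'})$ minus a positive semidefinite matrix of rank at most one and bounded norm. In particular $\|\Sigma\|\le C$. For every fixed vector $x$,
$$|\xi_i|\le C(1+|e|),\qquad\mathbb E|\langle x,\xi\rangle|^p\le C\int\Big|\sum x_i\varphi_i\Big|^p\le CD^{p/2-1}\|x\|^p. \tag{4.4}$$

By the von Bahr–Esseen inequality, the empirical average in $d_B$ estimates $\operatorname{tr}\Sigma_B/|B|$ with mean absolute error at most $Cn_0^{2/p-1}=o(1/q)$. Hence there is an event $\Omega$, determined by the preliminary sample and of probability tending to one, on which $\|\tilde v-v\|_2=o(1)$ and
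$$\operatorname{tr}\Sigma_B\le|B|d_B\le\sum_{i\in B}(v_i+2\eta)\quad\text{for all }B\subset\mathcal W. \tag{4.5}$$
Since always $\eta\le d_B\le C$, both inequalities hold off $\Omega$ up to constant factors. Expectations below are first computed conditionally on the preliminary sample.

**Lemma 2.** *For $n$ new scores write $\hat F_E=F_E+2\langle\theta,\bar\xi\rangle_E+U_E$. Then $\mathbb E\langle\theta,\bar\xi\rangle_E^2\le CF_E/n$ and $\mathbb EU_E^2\le C|E|/n^2$. If $E$ is a union of blocks, then for all block weights $u$ and all $\delta'>0$,*
$$|\hat b_E(u)-b_E(u)|\le\delta'b_E(u)+|U_E|+\Delta_1/\delta'+2\|u\|\sqrt{\Delta_2}, \tag{4.6}$$
*where $\mathbb E\Delta_1\le Cq/n$ and $\mathbb E\Delta_2\le Cq/n^2$. In particular, simultaneously for all $u$ with $\|u\|^2\le Cn\varepsilon$,*
$$|\hat b_E(u)-b_E(u)|\le\delta'(b_E(u)+\varepsilon)+|U_E|+\Delta,\qquad\mathbb E\Delta\le C_{\delta'}q/n. \tag{4.7}$$

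**Proof.** The two second moments equal $\theta_E^\top\Sigma_E\theta_E/n$ and $2\operatorname{tr}\Sigma_E^2/[n(n-1)]$. Put $\Delta_1=\sum_B\langle\theta,\bar\xi\rangle_B^2/F_B$, with $0/0=0$, and $\Delta_2=\sum_BU_B^2/|B|$. The linear terms contribute at most $\delta'b_E(u)+\Delta_1/\delta'$. The quadratic terms satisfy
$$\Big|\sum_{B\subset E}(1-u_B)^2U_B-U_E\Big|\le2\sum_Bu_B|U_B|\le2\|u\|\sqrt{\Delta_2}.$$
Taking the positive part cannot increase the error, so (4.6) holds. For (4.7), use $2\|u\|\sqrt{\Delta_2}\le\delta'\varepsilon+Cn\Delta_2/\delta'$. ∎

We also need one consequence of Lemma 1. Put $A_\eta=\kappa_\beta(\|v\|_1+2\eta)D_{\mathcal A}$. For a step function $\omega$ with values in $[0,1]$, define $u_B=\max_{i\in B}\omega(\varepsilon a_i)$. Parts (ii) and (iii) of the lemma give
$$u_i\ge\omega(\varepsilon a_i),\qquad\sum_iu_i^2(v_i+2\eta)=\frac{A_\eta}{\kappa_\beta}\int\omega^2d\nu_\beta+o(D_{\mathcal A}). \tag{4.8}$$
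For a fixed finite collection of cells, this is uniform in the values of $\omega$.

### Proof of Theorem 2

*Risk of $\Pi(x)$.* The weights $u=1_{\mathcal W}$ satisfy (3.1) with some $N\le CD/\varepsilon$, so there are at most $C\ln D$ inspections. Any weights accepted at size $n$ satisfy $\eta\|u\|^2\le d(u)\le n\varepsilon/\eta$. Thus (4.7) applies, and we take $\delta'=\delta$.

The expected sum of $|U_{\mathcal W}|+\Delta$ over all inspections is at most $C\varepsilon/K_0$, with $C$ independent of $K_0$. Choose $K_0$ so that this is at most $\delta\varepsilon$. Because the final sample is fresh, the risk on $\Omega$ is at most
$$\mathbb E\{b_{\mathcal W}(u)+d(u)/N\}+\delta\varepsilon\le\frac{x+2\delta}{1-\delta}\,\varepsilon+\delta\varepsilon\le(x+5\delta)\varepsilon.$$
Off $\Omega$ it is at most $C\varepsilon$. Hence, for small $\varepsilon$,
$$\mathbb E\|\hat m-m\|_2^2\le(x+6\delta)\varepsilon. \tag{4.9}$$

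*Time of $\Pi(x)$.* Suppose that nonrandom block weights $u$ and an integer $N_*$ satisfy
$$\sum_i(1-u_i)^2\theta_i^2+\frac1{N_*}\sum_iu_i^2(v_i+2\eta)\le(x-4\delta)\varepsilon. \tag{4.10}$$
Call an inspection *bad* if $|U_{\mathcal W}|+\Delta>2\delta\varepsilon$. At size $n$ this has probability at most $C\{D/(n\varepsilon)^2+q/(n\varepsilon)\}$.

On $\Omega$, an inspection with $n\ge\eta N_*$ that is not bad accepts some $N\le N_*$, by (4.5) and (4.7) applied to the restriction of $u$ to $\mathcal W$. An acceptance at $n<\eta N_*$ also has $N\le N_*$. Each bad inspection adds at most $n/\eta$ observations, whether the procedure accepts or doubles. The expected total of these additions is at most
$$C\sum_n\Big(\frac D{n\varepsilon^2}+\frac q\varepsilon\Big)\le\frac{C\sqrt D}\varepsilon .$$
The first inspection with $n\ge\eta N_*$ has size at most $2\eta N_*+C\sqrt D/\varepsilon$. Off $\Omega$ the same argument applies with $CN_*$ in place of $N_*$. Thus, for small $\varepsilon$, (4.10) implies
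$$\mathbb ET\le(1+3\eta)N_*+C\sqrt D/\varepsilon. \tag{4.11}$$
The required smallness of $\varepsilon$ does not depend on $u$ or $N_*$.

*The two-stage version.* Use (4.6) with $\|u\|^2\le CD$ and $n=\lceil D^{2/3}/\varepsilon\rceil$. The sum of its last three terms has mean $o(\varepsilon)$ and exceeds $2\delta\varepsilon$ with probability at most $CqD^{-1/3}$. Always $N\le CD/\varepsilon$. So (4.9) holds, and (4.11) holds with remainder $CqD^{2/3}/\varepsilon$.

*Passage to classes.* Approximate the function $\omega_z$ of (4.1) from above by a step function and apply (4.8). For small $\varepsilon$, this shows that (4.10) holds throughout $\mathcal A$ with
$$N_*=\big\lceil(x-5\delta)^{-1-\beta}A_\eta/\varepsilon\big\rceil. \tag{4.12}$$

For each integer $w$, construct the procedure for the class $w\mathcal G$, with $\eta=1/(10w)$ and $x=1-6\delta$. Choose $\varepsilon_w\downarrow0$ so that, for $\varepsilon\le\varepsilon_w$, (4.9) and (4.11) hold and the remainder in (4.11) is at most $\ell_\varepsilon\sqrt D/\varepsilon$. For the two-stage version require the remainder to be at most $D^{3/4}/\varepsilon$. These thresholds do not involve $\mathcal A$.

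At a given $\varepsilon$, use the largest $w$ with $\varepsilon\le\varepsilon_w$. The risk assertion follows from (4.9). Condition (4.10) becomes weaker as $\eta$ decreases. So for any fixed $\mathcal A$ we may eventually use (4.12) with any fixed, arbitrarily small $\eta$. This proves (3.2) and its two-stage form. ∎

### Proof of Theorem 3

*1. Choice of the ingredients.* By (4.9), (4.11) and (4.12), the fallback has risk at most $2\eta\varepsilon$ over $\mathcal G$. When $D_{\mathcal A}\le K\sqrt D$, its mean length over $\mathcal A$ is at most $C_1\sqrt D/\varepsilon$ for small $\varepsilon$. Since $\hat S\ge\eta\sqrt D$, we also have $\mu:=A_\eta/\hat S\le\mu_0$. Neither $C_1$ nor $\mu_0$ depends on $\mathcal A$.

The curves $r=r_{\mu',s}$ with $\mu'\le\mu_0$ satisfy $r(t)\le(\mu_0/t)^{2/(2+\gamma)}$ and $|r'(t)|\le r(t)/t$. They are therefore totally bounded in the uniform norm on $[\eta,\infty)$. Cover them by finitely many sets of diameter at most $\eta$. From each set select a curve whose value $V$ is within $\eta$ of the infimum over that set. The selected curves form $\mathcal M$.

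Delaying a rule preserves (2.1). For each $r\in\mathcal M$ we can thus choose an admissible $\tau^r$ with values in $\{\eta,2\eta,\dots\}$ and $\mathbb E\tau^r\le V(r)+2\eta$. Choose $H$ so that $\mathbb P(\tau^r>H)\le\eta/C_1$ for all $r\in\mathcal M$. Next take $M$ large, as required in parts 4 and 6. Those requirements do not involve the partition, which is chosen last.

If $\gamma=0$, the partition has the single element $[0,y_0]$, and we put $\mathcal K=[0,M]$. If $\gamma>0$, use the cells of a level $j$ with $2^{-j}M+(1+\eta)^{-1}<1$, and put
$$\mathcal K=\Big\{\rho\ge0:\ \sum_J\rho_J\le M,\quad(1+\eta)\sum_J(\inf J)\rho_J\le1\Big\}.$$
In both cases $h_\rho=\sum_J\rho_J1_J/\nu_\gamma(J)$ belongs to $\mathcal H_\gamma$ for every $\rho\in\mathcal K$.

Let $P_\rho$ be the law of the array $t^2\rho_J+Z_t(1_J)$, $t\in\mathcal T$. Define $\pi_t^r$ as the conditional probability of $\{\tau^r=t\}$ given the array $Z_{t'}(1_J)$, $t'\in\mathcal T$. By independence of increments, it depends only on the entries with $t'\le t$. Also $E_\rho\pi_t^r=\mathbb E[L_t(h_\rho);\tau^r=t]$.

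Approximate the conditional stopping probabilities $\pi_t^r/(1-\sum_{t'<t}\pi_{t'}^r)$, with $0/0=0$, in $L^2(P_0)$ by continuous functions with values in $[0,1]$. The densities $dP_\rho/dP_0$ are bounded in $L^2(P_0)$ over $\mathcal K$. We therefore obtain continuous $\pi_t^r$ such that
$$\sum_t\Big(r(t)+\sum_J\rho_J\Big)E_\rho\pi_t^r\le1+\eta\qquad(\rho\in\mathcal K). \tag{4.13}$$
Under $P_0$, the resulting rule has mean duration, truncated at $H$, at most $V(r)+3\eta$. It fails to stop with probability at most $2\eta/C_1$.

*2. The scale.* Let $P_J$ be the coordinate projection on $E_J$, and put $\Xi_{JJ'}=\operatorname{tr}(P_J\Sigma P_{J'}\Sigma)=\mathbb E\hat\Xi_{JJ'}$, where the expectation is given $\tilde m$. By (4.4), $\mathbb E|\langle\chi,\chi'\rangle_E|^p\le CD^{p-1}$. Hence
$$\mathbb E|\hat\Xi_{JJ'}-\Xi_{JJ'}|^{p/2}\le Cn_0^{1-p/2}D^{p-1}=o(D^{p/2}).$$
We may therefore include $\hat\Xi-\Xi=o(D)$ in the definition of $\Omega$.

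Since $|\mathcal C|\le qD^{3/4}=o(D)$, we have $|E_J|\sim(1+\eta)^\gamma\nu_\gamma(J)D$. For a unit vector $x$ and $G=\sum x_JP_J$, Bessel's inequality gives
$$x^\top\Xi x=\operatorname{tr}(G\Sigma G\Sigma)\le\operatorname{tr}(G^2\Sigma^2)\le\sum_Jx_J^2\sum_{i\in E_J}\int\tilde v^2\varphi_i^2+C.$$
By Lemma 1(iii), on $\Omega$ and for small $\varepsilon$,
$$\hat S^2\le S_\eta^2:=2D\{(1+\eta)\|v\|_2^2+\eta^2\}<9w^4D. \tag{4.14}$$

*3. Limit law in Step 3.* Write $\xi^{(n)}=\xi_1+\dots+\xi_n$. Suppose a matrix $G$ satisfies $|\xi^\top G\xi|\le CR(1+|e|)^2$ and $\operatorname{tr}GG^\top\le CR$. Then
$$\mathbb E\big|\xi^{(n)\top}G\xi^{(n)}-n\operatorname{tr}G\Sigma\big|\le C(Rn^{2/p}+n\sqrt R). \tag{4.15}$$
The diagonal terms are bounded by the von Bahr–Esseen inequality, and the off-diagonal terms by their variance.

Let $n\asymp\sqrt D/\varepsilon$, and consider the martingales
$$\tfrac12n(n-1)U_{E_J}=\sum_{l\le n}\langle\xi_l,\xi^{(l-1)}\rangle_{E_J}.$$
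By (4.15) with $G=P_J\Sigma P_{J'}$ and $R=D$, their predictable covariations equal $n^2\Xi_{JJ'}/2+o_P(n^2D)$. Doob's inequality gives $\max_{l\le n}\|\xi^{(l)}\|^2=O_P(nD)$. By (4.4), the sum of the conditional $p$th absolute moments of the increments, divided by $(n^2D)^{p/2}$, is $O_P((D/n)^{p/2-1})=o_P(1)$.

The martingale central limit theorem now applies along any subsequence on which $\Xi/\hat S^2$ converges. The process $t^2U_{E_J}/\varepsilon$, computed at sizes $n(t)$, is asymptotically Gaussian with independent increments and covariance $2t^2\Xi/\hat S^2$.

Put $\rho_J=F_{E_J}/\varepsilon$. For $\rho\in\mathcal K$, the linear term of $\hat F_{E_J}/\varepsilon$ has variance $O(D^{-1/2})$. On $\Omega$, the auxiliary Brownian motion completes the covariance to $t^2\operatorname{diag}(\nu_\gamma(J))+o(1)$. By compactness, the expectation of any bounded continuous function of $Q$ differs from its expectation under $P_\rho$ by $o(1)$, uniformly on $\Omega$ and over $\rho\in\mathcal K$.

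*4. Risk.* Certified weights satisfy $\|u_t\|^2\le C\sqrt D$. In Step 2 we have $\mathbb E|U_{\mathcal C}|=o(\varepsilon)$. Since $\delta'$ in (4.7) is arbitrary, (3.3) implies
$$b_{\mathcal C}(u_t)+d(u_t)/n(t)\le(r(t)+3\eta)\varepsilon+\Delta',\qquad\mathbb E\Delta'=o(\varepsilon),$$
with $\Delta'\ge0$. In Step 3, the loss on the core at time $t$ is
$$b_{\mathcal C}(u_t)-2\langle u_t(1-u_t)\theta,\bar\xi\rangle+\|u_t\bar\xi\|^2,$$
where vectors are multiplied coordinatewise. The middle term is $o(\varepsilon)$ in $L^1$. By (4.15) with $R=\|u_t\|^2$, the last term differs from its mean by $o(\varepsilon)$ in $L^1$. On $\Omega$ that mean is at most $d(u_t)/n(t)$.

The grid is finite, so these error bounds also hold at the random stopping time. Apart from an error of mean $o(\varepsilon)$, the total loss on stopping at $t$ is therefore at most
$$\varepsilon\Big(r(t)+\sum_J\rho_J+3\eta+\delta\Big) \tag{4.16}$$
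on $\Omega$, and at most $\varepsilon(C+\sum_J\rho_J)$ off $\Omega$.

Let $\bar\rho=F_{\mathcal W\setminus\mathcal C}/\varepsilon\ge\sum_J\rho_J$. If $\bar\rho\le M$, then $m\in\mathcal G$ implies $\rho\in\mathcal K$. By (4.13), (4.16) and part 3, stopping in Step 3 contributes at most $(1+5\eta+o(1))\varepsilon$ to the risk.

If $\bar\rho>M$, Lemma 2 and Chebyshev's inequality show that Step 2 is passed with probability at most $C(\bar\rho^{-2}+\bar\rho^{-1}D^{-1/2})$. The contribution is then at most $(C/M+o(1))\varepsilon$, where $C$ depends neither on $M$ nor on the partition. Take $M\ge C$.

Adding the risk of the fallback, the MISE over $\mathcal G$ is at most $(1+8\eta)\varepsilon$ for small $\varepsilon$.

*5. Certification on $\mathcal A$.* Let $m\in\mathcal A$ and $D_{\mathcal A}\le K\sqrt D$. For small $\varepsilon$ this requires $\beta\le\gamma/2$. For each fixed $y$, the blocks meeting $\Lambda_{\mathcal A}(y/\varepsilon)$ have total size $O(\sqrt D)$, so those inside $\mathcal W$ belong to the core. It follows that $\bar\rho=o(1)$ uniformly over $\mathcal A$. It also follows that the weights in (4.8), restricted to $\mathcal W$, are supported on $\mathcal C$.

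We claim that on $\Omega$, for small $\varepsilon$, there are $s\in\mathcal H_{\gamma/2}$ and block weights $u_t$ on $\mathcal C$ with
$$b_{\mathcal C}(u_t)+d(u_t)/n(t)\le(r_{\mu,s}(t)+\eta)\varepsilon\qquad(t\in\mathcal T). \tag{4.17}$$
Put $c_t=\mu/(\kappa_\beta t)$, which is bounded. By (4.5) and (4.8), a step function $\omega$ supported on $[0,y_0]$ yields weights for which the left side of (4.17), divided by $\varepsilon$, is at most
$$\varepsilon^{-1}\sum_{\varepsilon a_i\le y_0}(1-\omega(\varepsilon a_i))^2\theta_i^2+c_t\int\omega^2d\nu_\beta+\delta+o(1). \tag{4.18}$$
There are three cases.

- If $\beta<\gamma/2$, then $c_t\to0$, and $\omega=1_{[0,y_0]}$ suffices.
- If $\beta=\gamma=0$, use the same $\omega$. Here $r_{\mu,s}(t)=s(0)c_t/(s(0)+c_t)$, which tends uniformly to $c_t$ as $s(0)\to\infty$.
- If $\beta=\gamma/2>0$, use the cells $J'\subset[0,y_0]$ of level $2j'$. On $[0,2^{-j'}]$ put $\omega=1$ and $s'=0$. On the other cells put
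$$s'=\frac1{\varepsilon\nu_\beta(J')}\sum_{\varepsilon a_i\in J'}\theta_i^2,\qquad\omega=\frac{s'}{s'+c_t}.$$
Since $m\in\mathcal A$, we have $\int ys'\,d\nu_\beta\le1+2^{-j'}$. Hence $s=s'/(1+2^{1-j'})$ belongs to $\mathcal H_\beta$, and (4.18) is at most $(1+2^{1-j'})r_{\mu,s}(t)+c_t2^{-j'\beta}+\delta+o(1)$. A large fixed $j'$ gives (4.17).

Some $r\in\mathcal M$ is within $\eta$ of $r_{\mu,s}$ on $\mathcal T$ and has $V(r)\le\psi(\mu)+\eta$. By (4.7) and (4.17), this curve is certified with probability tending to one.

*6. Time on $\mathcal A$.* Since $\bar\rho=o(1)$, the event $\hat F_{\mathcal W\setminus\mathcal C}>M\varepsilon/2$ has probability at most $C/M^2$. Take $M$ so large that this is at most $\eta/C_1$. By part 3, the monitoring behaves asymptotically as under $P_0$. The total probability of falling back is thus at most $3\eta/C_1+o(1)$.

On $\Omega$, Step 3 has mean length at most $\hat S(\psi(\mu)+4\eta+o(1))/\varepsilon$. Off $\Omega$ its length is $O(\sqrt D/\varepsilon)$. Steps 1 and 2 use $(\eta+o(1))\sqrt D/\varepsilon$ observations. By (4.14) and monotonicity of $\Psi$, for small $\varepsilon$,
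$$\varepsilon\sup_{m\in\mathcal A}\mathbb ET\le\Psi(A_\eta,S_\eta)+(12w^2+5)\eta\sqrt D .$$

Finally, run the construction with $2K$ in place of $K$ and $\varepsilon/(1+8\eta)$ in place of $\varepsilon$. The risk becomes at most $\varepsilon$, and the effective dimensions grow by a factor of at most $1+9\eta$ for small $\varepsilon$. The function $\Psi$ is homogeneous and uniformly continuous on bounded sets. Taking $\eta$ small in terms of $\gamma,w,K$ and $\eta_0$ completes the proof. ∎

### Proofs of the corollaries

For Corollary 1, take $g_i=\sum_r\exp(i_r^{4/5})$. Every analytic class lies in some $w\mathcal G$, and $D^{3/4}\sim(\ln\varepsilon^{-1})^{15k/16}=o(D_{\mathcal A})$. Apply the two-stage part of Theorem 2.

For Corollary 2, the lower bound is Theorem 1(i). For the upper bound it suffices to consider subsequences on which $A/S$ either tends to infinity or stays bounded. In the first case apply Theorem 2 with $\ell_\varepsilon=o(A/S)$. In the second case apply Theorem 3 with arbitrarily small $\eta_0$, and use $\psi(0)>0$. Taking $\mathcal G=\mathcal A$ gives $N_\varepsilon(\mathcal A,\mathcal A)\sim A/\varepsilon$. The criterion follows from Proposition 1, and the assertion about two stages follows from Theorem 1(ii). ∎

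## 5 Conclusion

The mean stopping time in the Wald problem is determined by two sample sizes. Estimating a function from $\mathcal A$ takes $A/\varepsilon$ observations. Checking that nothing else allowed by $\mathcal G$ is present takes a multiple of $S/\varepsilon$. The function $\Psi$ combines the two exactly. Analytic classes permit free adaptation among themselves because their effective dimensions all have the same order.

Several questions remain open. We have characterized $\psi$ variationally but have no closed form for it, even when $\gamma=0$. If $D_{\mathcal A}^2\asymp D$, $\gamma>0$ and $g_i/a_i\not\to0$, our upper bound still holds, but its sharpness is not proved. Theorems 2 and 3 use different procedures, and we have not determined the best time on smooth subclasses for a procedure that must also be sharp on $\mathcal G$ itself. Finally, Hölder's inequality shows that $A$ is minimized by the design $f\propto\sigma$, whereas $S$ is minimized by $f\propto\sigma^{4/3}$. An optimal sequential design would have to balance these two choices.

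## References

Cai, T. T. and Low, M. G. (2006). Adaptive Confidence Balls, *Annals of Statistics* 34: 202–228.

Carpentier, A., Eisert, J., Gross, D., and Nickl, R. (2015). Uncertainty Quantification for Matrix Compressed Sensing and Quantum Tomography Problems, arXiv:1504.03234.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized Blockwise Stein's Method, Monotone Oracles and Sharp Adaptive Estimation, *Mathematical Methods of Statistics* 10: 247–282.

Efromovich, S. (1995). Sequential Nonparametric Estimation with Assigned Risk, *Annals of Statistics* 23: 1376–1392.

Efromovich, S. (2022). Sequential Nonparametric Estimation of Controlled Multivariate Regression, *Sequential Analysis* 41.

Efromovich, S. and Pinsker, M. S. (1984). A Learning Algorithm for Nonparametric Filtering, *Automation and Remote Control* 45: 1434–1440.

Ermakov, M. S. (1990). Minimax Detection of a Signal in a Gaussian White Noise, *Theory of Probability and Its Applications* 35: 667–679.

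Hall, P. (1984). Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators, *Journal of Multivariate Analysis* 14: 1–16.

Pinsker, M. S. (1980). Optimal Filtering of Square-Integrable Signals in Gaussian Noise, *Problems of Information Transmission* 16: 120–133.

Robins, J. and van der Vaart, A. (2006). Adaptive Nonparametric Confidence Sets, *Annals of Statistics* 34: 229–253.

Stein, C. (1945). A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance, *Annals of Mathematical Statistics* 16: 243–258.

Tropp, J. A. (2012). User-Friendly Tail Bounds for Sums of Random Matrices, *Foundations of Computational Mathematics* 12: 389–434.
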